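\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Waiting:\\ Optimal Wall-Clock Time of Deadline-Free Collaborative Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Computation deadlines protect decentralized learning from stragglers. Their benefit is usually argued by comparison with a method that waits for the slowest node. This leaves open whether sparse topologies, stale models, local steps or adaptive batches could give the same protection without deadlines. We determine, up to universal constants, the minimax wall-clock time of \emph{all} deadline-free algorithms. The result holds on every graph, for arbitrary laws of the independent computation and link delays, and for both strongly convex and non-convex objectives. For non-convex objectives, nothing improves on mini-batch SGD with a full barrier on one well-chosen subtree, even when the gradient noise is additive and Gaussian. For identical nodes, we then determine the speedup that deadlines provide. It is a constant for exponential tails on bounded-degree graphs, and polynomial in the inverse accuracy for Pareto tails on well-connected graphs.
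\end{abstract}

\section{Introduction}

Nodes that train a model together must decide how long to wait for one another. Reisizadeh et al.~\cite{source} proposed \texttt{QuanTimed-DSGD}, in which a node stops computing at a deadline and uses the gradients it has finished. They motivate the deadline by comparing the mean computation time of one node with the expected maximum over all $n$ nodes. The ratio of the two can grow without bound.

This comparison does not show that deadlines are needed. A decentralized node waits only for its neighbors, and on a sparse graph the time per iteration can stay bounded as $n$ grows, even with heavy-tailed delays~\cite{zeng}. A designer can also let nodes use old messages, take local steps, receive unequal workloads, or change partners as training proceeds. None of these devices requires a clock. Each can reduce waiting, and each may slow learning. To know what a deadline is worth, one must find the best possible combination of them.

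We solve this problem. Call an algorithm \emph{deadline-free} if its nodes use only blocking operations, so that what they compute does not depend on the delays. Let $\tau(b)$ be the least expected time needed to gather $b$ stochastic gradients at one node, using a subtree and workloads fixed in advance. Consider a $K$-smooth objective with initial gap $\Delta$ and gradient variance $\gamma^2$. We prove that the optimal deadline-free time to reach expected squared gradient norm $\nu$ is
\[
\Theta\!\left(\frac{K\Delta}{\nu}\;\tau\!\left(\frac{\gamma^2}{\nu}\right)\right).
\]
The constants are universal. The lower bound covers randomized algorithms with unlimited memory, unlimited message length and data-dependent schedules. We obtain an equally sharp formula for strongly convex objectives. As one consequence, take a large complete graph whose computation times have Pareto tails of index $\alpha>1$. Every deadline-free algorithm needs time of order $\nu^{-1-1/\alpha}$, while deadlines achieve $\nu^{-1}$.

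The proof has two parts. First, we build objectives that behave like a sequence of locks. Opening a lock requires a constant correlation with a secret direction, and this requires a whole batch of gradients computed after the previous lock was opened. Second, we trace these batches backward from the output and follow the slowest contributor to each one. This produces a single chain of dependencies that pays for one full barrier per lock, whatever schedule the algorithm chose.

\medskip
\noindent\textbf{Related Work.}
Deadline-based mini-batches appear in \cite{ferdinand,source}, and time limits on individual gradients in \cite{mindflayer}. The run-times of particular synchronous and asynchronous methods are compared in \cite{dutta}. Neglia et al.~\cite{neglia} show experimentally that sparse topologies can shorten training by containing stragglers. The throughput of a fixed waiting pattern is a last passage percolation problem; see \cite{zeng} for networks and \cite{bsv} for the sharp tail condition on lattices. Those results count iterations per second. Ours optimize over all waiting patterns and count progress per second.

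The closest work concerns optimal time complexity. Tyurin and Richt\'arik~\cite{tr24} treat networks with deterministic delays. Their lower bound for a common objective applies to zero-respecting methods and is tight up to a factor $\log n$. Our $\tau$ is a random-delay analogue of their equilibrium time. Tyurin~\cite{t26} treats bandwidth constraints. Begunov and Tyurin~\cite{bt26} show that synchronous SGD with backup workers is optimal up to logarithms in several regimes with sub-exponential computation times. These lower bounds also apply to asynchronous methods, so they do not measure the additional cost of being deadline-free. Woodworth et al.\ give lower bounds for fixed dependency graphs \cite{w18} and, up to logarithms, for intermittent communication \cite{w21}.

Our hard objectives descend from the chain constructions of \cite{nesterov,carmon,arjevani}. In the stochastic chain of \cite{arjevani}, one lucky sample reveals the next direction. Our locks exclude this. In the convex construction we also borrow two ideas: hiding information behind a convex wall \cite{bubeck}, and smoothing by infimal convolution \cite{guzman}.

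\section{Problem Setup}\label{sec:setup}

A connected undirected graph has $n$ nodes, which share the goal of minimizing a population risk $L:\R^p\to\R$. A node can query a point $x$ and obtain a stochastic gradient $g(x,\theta)$. The main example is $L(x)=\E\,\ell(x,\theta)$ with $g=\nabla\ell$. Each query uses a fresh independent sample $\theta$, with the same law at all nodes, and the node sees only the answer.

\medskip
\noindent\textbf{Deadline-Free Algorithms.}
Each node runs a sequential program. It has access to a shared random seed, performs local arithmetic for free, and uses three instructions:
\begin{itemize}
\item $\mathtt{grad}(x)$ waits until one stochastic gradient at $x$ has been computed;
\item $\mathtt{send}(j,\cdot)$ sends an arbitrary message to the neighbor $j$ and returns at once;
\item $\mathtt{receive}(j)$ waits for the next message from the neighbor $j$, in order of sending.
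\end{itemize}
One node, named in advance, eventually outputs a point $\hat x$. The \emph{run-time} is the time of this output. A node cannot read a clock, test whether a message has arrived, or abandon a computation. Apart from this, each instruction may be any measurable function of the seed and of what the node has seen.

Such a system is a Kahn process network \cite{kahn}: its instructions and messages are determined by the seed and the samples, whatever the delays are. The class contains decentralized SGD and its quantized versions, gradient tracking, local SGD, methods with prescribed staleness, and methods that adapt their batch sizes or partners to the observed gradients.

\medskip
\noindent\textbf{Computation Model.}
A gradient at node $i$ takes a random time distributed as $X_i$. A message on link $e$, in either direction, takes a random time distributed as $Y_e$. A query may stand for a mini-batch of fixed size. Its duration is then that size divided by a random speed, as in \cite{source}.

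The \emph{optimal time} for a class of instances is defined as follows. In each dimension $p$, consider the algorithms that meet the accuracy target on every instance, and take the infimum of their worst-case expected run-times. Then take the supremum over $p$. Algorithms know the graph, the delay laws and the parameters of the class. We write $A\asymp B$ if $A/B$ lies between two positive universal constants. The letters $c,C$ denote such constants.

\section{An Optimal Deadline-Free Method}\label{sec:method}

The upper bounds come from mini-batching over a tree, a classical scheme \cite{dekel}. Only the tree and the workloads need to be chosen.

\medskip
\noindent\textbf{Gathering Plans.}
A \emph{plan} of size $b>0$ with root $o$ is a subtree $\mathcal T$ containing $o$, together with integers $k_i\ge0$, $i\in\mathcal T$, whose sum is at least $b$. Let $[i,o]$ be the set of links on the tree path from $i$ to $o$. Define
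\begin{equation}\label{eq:tau}
\tau_o(b)=\min_{\text{plans}}\ \E\max_{i\in\mathcal T}\Big(\sum_{l=1}^{k_i}X_{i,l}+\sum_{e\in[i,o]}Y_e\Big),
\qquad \tau(b)=\min_o\tau_o(b),
\end{equation}
where all variables are independent and $X_{i,l}$ is distributed as $X_i$. The function $\tau_o$ is nondecreasing. Multiplying all workloads by $\lceil a\rceil$ shows that
\begin{equation}\label{eq:sub}
\tau_o(ab)\le\lceil a\rceil\,\tau_o(b)\qquad(a>0).
\end{equation}
Let $\rho(o,o')$ be the shortest-path distance for the link lengths $\E Y_e$.

\begin{algorithm}[h]
\caption{One round at node $i$ of a plan}\label{alg}
\begin{algorithmic}[1]
\State Unless $i$ is the root, receive the query point $x$ from the parent
\State Send $x$ to every child
\State Compute $k_i$ stochastic gradients at $x$
\State Receive a partial sum from every child, and add these sums and the local gradients
\State Send the result to the parent; the root instead divides by $\sum_j k_j$ and updates the model
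\end{algorithmic}
\end{algorithm}

\noindent\textbf{Algorithm Update.}
With an optimal plan, a round of Algorithm~\ref{alg} has expected duration at most $2\tau_o(b)$, since the downward pass costs at most $\tau_o(b)$ and so does the rest. For non-convex objectives the root takes an SGD step. For strongly convex objectives it takes an accelerated step, and the method restarts with a larger batch after each epoch. Between epochs the model may move to a new root.

\section{Convergence Analysis}\label{sec:results}

We now state that these methods are optimal. The proofs are in Section~\ref{sec:supp}.

\begin{assumption}\label{a:delay}
All delays are independent of one another, of the samples and of the seed. They are nonnegative, with $0<\E X_i<\infty$ and $\E Y_e<\infty$.
\end{assumption}

\begin{assumption}\label{a:smooth}
The gradient of $L$ is $K$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:var}
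For every $x$, $\E\,g(x,\theta)=\nabla L(x)$ and $\E\|g(x,\theta)-\nabla L(x)\|^2\le\gamma^2$, where $\gamma>0$.
\end{assumption}

Every node and every link may have its own delay law, and no tail condition is imposed beyond a finite mean.

\subsection{Strongly Convex Setting}

\begin{assumption}\label{a:sc}
The function $L$ is $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\le D$.
\end{assumption}

\begin{theorem}[Strongly Convex Objectives]\label{thm:sc}
Let $\kappa=K/\mu\ge96$ and $0<\epsilon\le4^{-5}D^2$. Put $I=\lceil\log_4(D^2/\epsilon)\rceil$ and $B=\gamma^2/(\mu^2D^2\sqrt\kappa)$. Under Assumptions \ref{a:delay}--\ref{a:sc}, the optimal deadline-free time to reach $\E\|\hat x-x^*\|^2\le\epsilon$ is, up to universal constants,
\begin{equation}\label{eq:sc}
\min_{o_1,\dots,o_I}\Big\{\sqrt\kappa\sum_{j=1}^{I}\tau_{o_j}(4^jB)+\sum_{j=2}^{I}\rho(o_{j-1},o_j)\Big\}.
\end{equation}
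\end{theorem}

Thus each halving of the distance to the solution costs about $\sqrt\kappa$ barriers. The second sum appears because the best place to learn can change as the batch grows. A fast isolated node may be best at first, and a distant cluster later. If $\tau_o$ does not depend on $o$, then \eqref{eq:sc} equals $\sqrt\kappa\sum_j\tau(4^jB)$.

\subsection{Non-convex Setting}

\begin{theorem}[Non-convex Objectives]\label{thm:nc}
There is a universal $c_0>0$ such that the following holds for $0<\nu\le c_0K\Delta$. Under Assumptions \ref{a:delay}--\ref{a:var} and $L(0)-\inf L\le\Delta$, the optimal deadline-free time to reach $\E\|\nabla L(\hat x)\|^2\le\nu$ is, up to universal constants,
\begin{equation}\label{eq:nc}
\frac{K\Delta}{\nu}\;\tau\!\left(\frac{\gamma^2}{\nu}\right).
\end{equation}
The lower bound already holds for losses $\ell(x,\theta)=L(x)+\ip{\theta}{x}$ with $\theta$ an isotropic Gaussian vector.
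\end{theorem}

Gossip, staleness and local steps can make iterations faster. Theorem~\ref{thm:nc} says that in the worst case they gain at most a constant factor over Algorithm~\ref{alg}. For deterministic delays, it gives a bound of the form found in \cite{tr24}, with no logarithmic gap and no zero-respecting restriction.

\begin{remark}
The losses in Theorem~\ref{thm:nc} are $K$-smooth for every sample, as assumed in \cite{source}. The $\nu^{-2}$ lower bound of \cite{arjevani} does not have this property, so even the case $n=1$ needs a different construction. The hard instances for Theorem~\ref{thm:sc} satisfy Assumption~\ref{a:var}, but we do not claim that they come from smooth sample losses.
\end{remark}

\begin{remark}
The results concern high dimension and streaming data. Evaluating one sample at several points permits variance reduction and is outside the model. A message's delay does not depend on its length. The lower bounds therefore hold for every encoding of the messages, but they do not measure the bandwidth that quantization saves.
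\end{remark}

\section{Comparison with Deadline-Based Methods}\label{sec:compare}

In a \emph{timed} algorithm, a node may also read a clock, react to messages as they arrive, and abandon a computation. An abandoned computation yields nothing, and the next one has a fresh delay. This class contains deadline-based and asynchronous methods.

We compare the two classes for identical nodes. Suppose that every node has the delay law of $X$, that every link takes a constant time $T_c$, and that
\begin{equation}\label{eq:unit}
X\ge1,\qquad \Prob(X\le2)\ge\tfrac12,\qquad T_c\ge1.
\end{equation}
So a typical computation takes about one time unit, and the upper tail is arbitrary. Let $v(h)$ be the largest number of nodes within $h$ hops of a node. Let $\Gamma(k,s)$ be the expected maximum of $k$ independent sums, each of $s$ independent copies of $X$.

\begin{theorem}[Value of Deadlines]\label{thm:dl}
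In the setting of Theorem~\ref{thm:nc}, assume \eqref{eq:unit}. Put $b=\lceil\gamma^2/\nu\rceil$ and $n_h=\min\{v(h),b\}$. Up to universal constants, the optimal times are
\begin{align}
\text{deadline-free:}\quad&\frac{K\Delta}{\nu}\min_{h\ge0}\Big\{hT_c+\Gamma\big(n_h,\lceil b/n_h\rceil\big)\Big\},\label{eq:free}\\
\text{timed:}\quad&\frac{K\Delta}{\nu}\min_{h\ge0}\Big\{hT_c+\lceil b/n_h\rceil\Big\}.\label{eq:timed}
\end{align}
The second is attained by Algorithm~\ref{alg} with a deadline on each computation. In particular:
\begin{enumerate}
\item[(i)] If $X-1$ is a standard exponential variable and the maximum degree is $d_{\max}$, then \eqref{eq:free} is at most $C\big(1+T_c^{-1}\log(1+d_{\max})\big)$ times \eqref{eq:timed}.
\item[(ii)] If $\Prob(X>t)=t^{-\alpha}$ for $t\ge1$, with $\alpha>1$, then on every graph \eqref{eq:free} equals the sum of \eqref{eq:timed} and $(K\Delta/\nu)\,b^{1/\alpha}$, up to constants depending only on $\alpha$.
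\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& Timed & \multicolumn{2}{c}{Deadline-free}\\
Graph & either law & shifted exponential & Pareto, index $\alpha$\\
\midrule
Complete & $1$ & $\log b$ & $b^{1/\alpha}$\\
Bounded-degree expander & $\log b$ & $\log b$ & $b^{1/\alpha}$\\
$d$-dimensional torus & $b^{1/(d+1)}$ & $b^{1/(d+1)}$ & $b^{1/\min\{\alpha,\,d+1\}}$\\
\bottomrule
\end{tabular}
\caption{Optimal time divided by $K\Delta/\nu$, for $T_c=1$ and $n\ge b\ge2$. Constants may depend on $\alpha$ and on the graph family.}\label{tab}
\end{table}

On the complete graph with $T_c=1$ and $b=n$, the speedup from deadlines is of order $\E\max_{i\le n}X_i$. In this case the waiting time that motivates \cite{source} is unavoidable for every deadline-free competitor. Table~\ref{tab} shows that elsewhere the answer depends on the graph. On tori with Pareto delays, for example, the speedup is unbounded exactly when $\alpha<d+1$.

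\section{Supplementary Material}\label{sec:supp}

We first prove two lemmas that are common to both lower bounds. Lemma~\ref{lem:time} shows that successive batches force successive barriers. Lemma~\ref{lem:lock} gives conditions under which an instance forces successive batches.

\subsection{Bounding the Waiting Time}

Fix the instance, the seed and the samples. The executed instructions, including the output, are then fixed. We call them \emph{events}. Draw an arc from each event to the next event at the same node, and from each send to the matching receive. Write $e\prec e'$ if a nonempty directed path leads from $e$ to $e'$. Every event has finitely many predecessors.

Give the arc leaving a gradient event the delay of that gradient, give each message arc the delay of that message, and give all other arcs weight zero. We say that a delay \emph{belongs} to the event at the tail of its arc. Let $\mathsf t(e)$ be the largest weight of a path ending at $e$. The run-time is $\mathsf t(\text{output})$.

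Fix positive integers $b_1,\dots,b_R$, and set $b_{R+1}=\infty$. Define levels recursively:
\begin{quote}
The \emph{level} of $e$ is the smallest $r\ge1$ such that fewer than $b_r$ gradient events of level $r$ strictly precede $e$.
\end{quote}
Levels are nondecreasing along arcs and do not depend on the delays. Put
\[
\sT(b_1,\dots,b_R)=\min_{o_1,\dots,o_R}\Big\{\sum_{r=1}^R\tau_{o_r}(b_r)+\sum_{r=2}^R\rho(o_{r-1},o_r)\Big\}.
\]

\begin{lemma}\label{lem:time}
If the output has level $R+1$, then the expectation of the run-time over the delays is at least $\frac12\sT(b_1,\dots,b_R)$.
\end{lemma}

\begin{proof}
We construct random events $e_r$ and $f_r$ for $r=R,\dots,1$, starting from $f_{R+1}=\text{output}$. All ties are broken by a fixed rule. Given $f_{r+1}$, which has level $r+1$, choose a minimal event $e_r\preceq f_{r+1}$ of level greater than $r$. Let $o_r$ be its node. Every strict predecessor of $e_r$ has level at most $r$, and at least $b_r$ of them are gradients of level $r$.

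\emph{The past of $e_r$ contains a plan.} Let $U$ be the set of nodes that have an event of level $r$ strictly preceding $e_r$. For $i\in U\setminus\{o_r\}$, consider the last event of $i$ that precedes $e_r$. It has level $r$ by monotonicity. It must be a send whose matching receive precedes or equals $e_r$. Declare the receiving node to be the parent of $i$. This node lies in $U\cup\{o_r\}$.

Take $e_r$ as the last event of $o_r$. Last events strictly increase along parent pointers, so the pointers form a tree rooted at $o_r$. Let $k_i$ count the level-$r$ gradients of node $i$ that strictly precede $e_r$. The tree and these numbers form a plan of size $b_r$.

\emph{Following the slowest branch.} For $i\in U$, add the delays of its $k_i$ gradients and of the selected messages on its tree path to $o_r$. Let $G_r$ be the largest of these sums. Let $f_r$ be the first level-$r$ event of a node that attains it. One directed path from $f_r$ to $e_r$ contains all the delays in that sum. Hence
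\[
\mathsf t(f_{r+1})\ge\mathsf t(e_r)\ge\mathsf t(f_r)+G_r .
\]
The event $e_r$ and its plan depend only on delays belonging to levels greater than $r$. The delays in $G_r$ belong to level $r$, so they are independent of that choice. If $o_r\notin U$, its term in \eqref{eq:tau} is zero and can be omitted. Therefore $\E[G_r\mid e_r]\ge\tau_{o_r}(b_r)$, and
\begin{equation}\label{eq:first}
\E\,\mathsf t(\text{output})\ge\E\sum_{r=1}^R\tau_{o_r}(b_r).
\end{equation}

For every possible value of the sequence $e_1\prec\dots\prec e_R$, some fixed path to the output passes through all these events. The mean weight of this path is at least $\sum_{r\ge2}\rho(o_{r-1},o_r)$ and at most $\E\,\mathsf t(\text{output})$. Averaging this inequality over the sequence and adding \eqref{eq:first} proves the lemma.
\end{proof}

\subsection{Bounding the Information in a Batch}

Our hard instances are built from \emph{secrets}. These are independent random unit vectors, each uniform in a fixed block of coordinates. Several secrets may share a block. The \emph{correlation} of $x$ with a secret $u$ is $|\ip ux|$ divided by the norm of $x$ on the block of $u$, with $0/0=0$. If the block has dimension $k$ and $x$ is independent of $u$, the spherical cap bound \cite{ball} gives
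\begin{equation}\label{eq:cap}
\Prob(\text{correlation}>\eta)\le2e^{-k\eta^2/2}.
\end{equation}

\begin{definition}\label{def:lock}
Fix integers $M\ge R\ge1$, numbers $\eta_0,\eta\in(0,1)$, and $\delta_1,\dots,\delta_R>0$. A \emph{locked family} provides, for arbitrarily large integers $J$, an instance determined by secrets, with the following properties.
\begin{enumerate}
\item[(a)] The number of secrets does not depend on $J$, and all block dimensions tend to infinity with $J$.
\item[(b)] For each $r\le R$, the secrets are split into an \emph{open} set $\cO_r$, a \emph{key} $u_r$ whose block has dimension $J$, and the remaining \emph{hidden} secrets. For $r<R$, $\cO_r\cup\{u_r\}\subseteq\cO_{r+1}$. A point is \emph{$r$-locked} if its correlation with $u_r$ is at most $\eta_0$ and its correlation with each hidden secret is at most $\eta$.
\item[(c)] The oracle returns $\nabla L(x)+\varsigma P_{\sigma(x)}Z$. Here $Z$ is standard Gaussian, $\varsigma^2=\gamma^2/(3J)$, and $P_0,\dots,P_M$ are fixed orthogonal projections. The index $\sigma(x)$ may depend on the secrets.
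\item[(d)] For each $r\le R$, there is a map $m_r$ determined by $\cO_r$, and there are maps $d_r,\sigma_r$ determined by $\cO_r$ and $u_r$. For all $x$, the vector $d_r(x)$ lies in the range of $P_{\sigma_r(x)}$ and has norm at most $\delta_r$. For all $r$-locked $x$,
\[
\nabla L(x)=m_r(x)+d_r(x),\qquad\sigma(x)=\sigma_r(x).
\]
\end{enumerate}
A point is \emph{locked} if it is $r$-locked for some $r\le R$.
\end{definition}

\begin{lemma}\label{lem:lock}
Given a locked family, put $b_r=\lceil\eta_0^2\gamma^2/(12\delta_r^2)\rceil$. The following holds for all sufficiently large $J$. Suppose that on every instance of the family, a deadline-free algorithm outputs a locked point with probability at most $1/4$. Then its expected run-time on some instance is at least $\frac14\sT(b_1,\dots,b_R)$.
\end{lemma}

\begin{proof}
Write $\sT=\sT(b_1,\dots,b_R)$ and $N=\lceil\sT/\min_i\E X_i\rceil$. Attach an independent Gaussian vector $Z_{i,k}$ to the $k$th query of node $i$. Besides the real run, consider an \emph{ideal} run with the same secrets, seed and Gaussian vectors. In the ideal run, a query $x$ of level $r\le R$ receives the answer
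\begin{equation}\label{eq:ideal}
m_r(x)+d_r(x)+\varsigma P_{\sigma_r(x)}Z_{i,k}.
\end{equation}
Queries of level $R+1$ receive the true answer. A \emph{target} is the output or one of the first $N$ queries of a node. Let $\mathcal A$ be the event that, in the ideal run, every target that occurs and has a level $r\le R$ is $r$-locked. We show that $\Prob(\mathcal A)\to1$ as $J\to\infty$, uniformly over algorithms.

\emph{Step 1: evaluating one target.} Fix a target and $r\le R$, and condition on $\cO_r$. Evaluate the ideal run on demand, as follows. Run the program of the target's node until it reaches the target. Whenever the running node needs a message that has not been sent, suspend it and run the sender, by the same rule, until that message is sent. If the target occurs, this procedure executes exactly its predecessors. The procedure can compute the level of every event it reaches. Make it give up before answering a query of level greater than $r$, and before answering a $b_r$th query of level $r$.

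If the target occurs and has level $r$, the procedure does not give up, and it returns the target's point. Answers at levels below $r$ can be generated from $\cO_r$ and fresh noise. So the procedure never uses the hidden secrets, and it uses $u_r$ only through at most $b_r-1$ calls to \eqref{eq:ideal}. By \eqref{eq:cap}, the probability that it returns a point whose correlation with some hidden secret exceeds $\eta$ tends to zero.

\emph{Step 2: the key.} Let each level-$r$ call also reveal $\sigma_r(x)$. Compare with a reference experiment in which such a call returns a uniform $\sigma\in\{0,\dots,M\}$ and the vector $m_r(x)+\varsigma P_\sigma Z$. Given $u_r$, the likelihood ratio of one call is
\[
(M+1)\,\mathbf 1\{\sigma=\sigma_r(x)\}\,
\exp\Big(\frac{\ip{d_r(x)}{P_\sigma Z}}{\varsigma}-\frac{\|d_r(x)\|^2}{2\varsigma^2}\Big).
\]
Its conditional second moment in the reference experiment is at most $(M+1)e^{3J\delta_r^2/\gamma^2}$. Since $b_r-1\le\eta_0^2\gamma^2/(12\delta_r^2)$, successive conditioning bounds the second moment of the full likelihood ratio by $(M+1)^{b_r}e^{J\eta_0^2/4}$.

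In the reference experiment, the procedure is independent of $u_r$. By Cauchy--Schwarz and \eqref{eq:cap}, the actual procedure returns a point whose correlation with $u_r$ exceeds $\eta_0$ with probability at most
\[
\Big(2e^{-J\eta_0^2/2}\,(M+1)^{b_r}e^{J\eta_0^2/4}\Big)^{1/2}\longrightarrow0 .
\]
A union bound over the $(nN+1)R$ choices of target and level gives $\Prob(\mathcal A)\ge3/4$ for large $J$.

\emph{Step 3: the real run.} Suppose that $\mathcal A$ holds, that the real output has level at most $R$, and that at most $N$ gradients of each node precede it. We claim that the two runs agree on the real output and all its predecessors. This follows by induction along $\prec$. If the runs agree before an event, then the event is the same instruction in both and has the same level $r$. If it is a query, it is $r$-locked by $\mathcal A$, so the two answers agree by (d). In particular, the real output is locked.

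Hence, with probability at least $1/2$, either the real output has level $R+1$, or more than $N$ gradients of one node precede it. This event is independent of the delays. In the first case, Lemma~\ref{lem:time} bounds the conditional expected run-time below by $\sT/2$. In the second case it is at least $N\min_i\E X_i\ge\sT$. The expected run-time averaged over the secrets is thus at least $\sT/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sc}}

\noindent\textbf{Upper Bound.}
We use the following guarantee for accelerated stochastic approximation \cite{gl}. Let $L$ be convex and $K$-smooth, let the gradient estimates be unbiased with variance at most $s^2$, and let $\E\|x_0-x^*\|^2\le\bar D^2$. With step-sizes depending on $K,s,\bar D$ and $T$, the output after $T$ queries satisfies
\[
\E L(x_T)-L(x^*)\le C\big(K\bar D^2/T^2+s\bar D/\sqrt T\big).
\]
Run epoch $j$ at $o_j$, with an optimal plan of size $4^jB$ and with $\bar D^2=4^{1-j}D^2$. We may take $s^2=\mu^2\sqrt\kappa\,\bar D^2$. Strong convexity gives
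\[
\E\|x_T-x^*\|^2\le2C\bar D^2\big(\kappa/T^2+\kappa^{1/4}/\sqrt T\big)\le\bar D^2/4
\]
for some $T\asymp\sqrt\kappa$. After the epoch, send the model to the next root along a shortest path. After $I$ epochs the error is at most $\epsilon$, and the expected time is at most a constant times \eqref{eq:sc}.

\medskip
\noindent\textbf{The Hard Instance.}
Let $S=\lfloor\sqrt{\kappa/96}\rfloor$, $R=(I-4)S$ and $M=R+S$. Write $x=(x_1,\dots,x_M)$ with $x_r\in\R^J$, and put one secret $u_r$ in each block. Define
\[
\lambda_r=2^{-r/S},\qquad \xi_r=16S\lambda_r,\qquad \mu_0=\frac1{32S^2},\qquad q_r=\mu_0\sum_{j=r}^M\xi_j .
\]
Since $1-2^{-1/S}\ge1/(2S)$ and $2^{1/S}-1\ge(\ln2)/S$,
\begin{equation}\label{eq:q}
0\le q_r\le\lambda_r,\qquad \xi_{r-1}-\xi_r-2q_r\ge9\lambda_r .
\end{equation}
Let $\mathcal B_r\subset\R^J$ be the ball of radius $\lambda_r$ about the origin. Let $\cC_r$ be the convex hull of $\mathcal B_r$ and the point $2\xi_ru_r$. Put $W_r=\dist(x_r,\cC_r)$, $W_0=0$ and $E_r=\ip{u_r}{x_r}-\xi_r$. Define the convex functions
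\[
H_1=\lambda_1\max\{W_1,\ q_1-E_1\},\qquad
H_r=\lambda_r\max\{W_{r-1}+W_r,\ E_{r-1}-E_r+2q_r\}\quad(2\le r\le M).
\]
The second term in $H_r$ links two consecutive blocks. The first term masks this link until one of the blocks is well aligned with its secret.

For a convex function $H$, let $\widehat H(x)=\min_y\{H(y)+\frac12\|x-y\|^2\}$ be its Moreau envelope. It is convex and $1$-smooth. Its gradient is $x-y$, where the minimizer $y$, the \emph{proximal point}, is characterized by $x-y\in\partial H(y)$. Set
\[
F(x)=\frac{\mu_0}2\|x\|^2+\sum_{r=1}^M\widehat H_r(x).
\]
The terms with odd $r$ act on disjoint blocks, as do those with even $r$. So $F$ is $3$-smooth and $\mu_0$-strongly convex.

\begin{lemma}\label{lem:min}
The minimizer of $F$ is $x^\circ=(\xi_1u_1,\dots,\xi_Mu_M)$.
\end{lemma}

\begin{proof}
For $r\ge2$, let $y$ be obtained from $x^\circ$ by subtracting $q_r(u_{r-1},-u_r)$ in blocks $r-1$ and $r$. These blocks of $y$ lie in $\cC_{r-1}$ and $\cC_r$, and both terms in $H_r$ vanish at $y$. Thus $\partial H_r(y)$ contains $0$ and $\lambda_r(u_{r-1},-u_r)$. By \eqref{eq:q} it contains $x^\circ-y$. Hence $\nabla\widehat H_r(x^\circ)=q_r(u_{r-1},-u_r)$. In the same way, $\nabla\widehat H_1(x^\circ)=-q_1u_1$. Block $r$ of $\nabla F(x^\circ)$ is therefore $(\mu_0\xi_r-q_r+q_{r+1})u_r=0$, where $q_{M+1}=0$.
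\end{proof}

Take $\eta_0=1/2$ and $\eta=1/(32S)$. Call block $j$ of $x$ \emph{weak} if its correlation with $u_j$ is at most $\eta_0$, and \emph{blind} if it is at most $\eta$. Let $V_r=\lambda_r(W_{r-1}+W_r)$. Let $V_r^0$ be the same function with each $\cC_j$ replaced by $\mathcal B_j$, so that $V_r^0$ involves no secrets.

\begin{lemma}\label{lem:mask}
(i) If $r\ge2$ and blocks $r-1,r$ are weak, then $\nabla\widehat H_r(x)=\nabla\widehat V_r(x)$. (ii) The gradients $\nabla\widehat V_r(x)$ and $\nabla\widehat V_r^0(x)$ agree on every blind block.
\end{lemma}

\begin{proof}
(i) The set $\cC_j$ lies within distance $\lambda_j$ of the line $\R u_j$. So a weak block satisfies
\[
|\ip{u_j}{x_j}|\le\dist(x_j,\R u_j)\le W_j(x)+\lambda_j .
\]
The proximal point $y$ of $V_r$ moves each block by at most $\lambda_r$. Hence $|\ip{u_j}{y_j}|\le W_j(y)+\lambda_j+2\lambda_r$ for $j=r-1,r$. As $\lambda_{r-1}\le2\lambda_r$,
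\[
\ip{u_{r-1}}{y_{r-1}}-\ip{u_r}{y_r}\le W_{r-1}(y)+W_r(y)+7\lambda_r .
\]
By \eqref{eq:q}, $H_r(y)=V_r(y)$. Since $H_r\ge V_r$ everywhere, $y$ is also the proximal point of $H_r$.

(ii) The function $V_r$ is separable. For $j\in\{r-1,r\}$, block $j$ of $\nabla\widehat V_r(x)$ is $x_j$ minus its projection on $\cC_j$, clipped to norm $\lambda_r$. It suffices to show that a blind $x_j$ has the same projection on $\cC_j$ and on $\mathcal B_j$. This is clear if $x_j\in\mathcal B_j$. Otherwise let $\mathbf n=x_j/\|x_j\|$. Then $\ip{\mathbf n}{2\xi_ju_j}\le2\xi_j\eta=\lambda_j$. So $\mathbf n$ is an outer normal to $\cC_j$ at $\lambda_j\mathbf n$, and both projections equal $\lambda_j\mathbf n$.
\end{proof}

\noindent\textbf{The Family Is Locked.}
Let $\sigma(x)$ be the largest index of a block that is not blind, or $0$ if there is none. Let $P_\sigma$ project on those of the blocks $\sigma-1,\sigma,\sigma+1$ that exist. The oracle in Definition~\ref{def:lock}(c) is then unbiased and has variance at most $\gamma^2$.

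For $r\le R$, let $\cO_r=\{u_1,\dots,u_{r-1}\}$. Define $\sigma_r$ like $\sigma$, but using only the first $r$ blocks. Put
\[
m_r(x)=\mu_0x+\sum_{j<r}\nabla\widehat H_j(x)+\sum_{j\ge r}\nabla\widehat V_j^0(x).
\]
If $\sigma_r(x)\le r-2$, let $d_r(x)=0$. Otherwise let $d_r(x)$ be the restriction to blocks $r-1,r$ of
\begin{equation}\label{eq:dr}
\big(\nabla\widehat H_r-\nabla\widehat V_r^0\big)(x)+\big(\nabla\widehat V_{r+1}-\nabla\widehat V_{r+1}^0\big)(x).
\end{equation}
By separability of $V_{r+1}$, the map $d_r$ involves only $u_1,\dots,u_r$. Its value lies in the range of $P_{\sigma_r(x)}$. Since $H_r$ and $V_r^0$ are $\sqrt2\lambda_r$-Lipschitz, its norm is at most $(2\sqrt2+2)\lambda_r\le5\lambda_r$.

Let $x$ be $r$-locked. Then block $r$ is weak and all later blocks are blind, so $\sigma(x)=\sigma_r(x)$. By Lemma~\ref{lem:mask}, $\nabla F(x)-m_r(x)$ equals \eqref{eq:dr} and is supported on blocks $r-1,r$. If $\sigma_r(x)\le r-2$, these two blocks are also blind and \eqref{eq:dr} vanishes. This proves (d) for $F$.

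\medskip
\noindent\textbf{Scaling.}
Let $a=D/(16S^{3/2})$ and $L(x)=(\mu/\mu_0)\,a^2F(x/a)$. This function is $\mu$-strongly convex, and its smoothness constant is at most $96S^2\mu\le K$. By Lemma~\ref{lem:min}, its minimizer has blocks $x_r^*=DS^{-1/2}\lambda_ru_r$. Since $\sum_{r\ge1}\lambda_r^2\le S$, we have $\|x^*\|\le D$.

Correlations are invariant under scaling. So we obtain a locked family with
\[
\delta_r=5\lambda_ra\mu/\mu_0=10\mu D\sqrt S\,\lambda_r .
\]
In Lemma~\ref{lem:lock}, this gives $b_r\ge c\,4^jB$ whenever $(j-1)S<r\le jS$.

In a locked point $x$, the last $S$ blocks are blind. Hence
\[
\|x-x^*\|^2\ge(1-\eta^2)\sum_{r>R}\|x_r^*\|^2\ge\tfrac34D^24^{3-I}\ge4\epsilon,
\]
where we used $4^{I-1}<D^2/\epsilon$. By Markov's inequality, an algorithm that meets the target outputs a locked point with probability at most $1/4$. By Lemma~\ref{lem:lock}, it needs expected time at least $\frac14\sT(b_1,\dots,b_R)$.

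It remains to compare this with \eqref{eq:sc}. Take roots attaining $\sT(b_1,\dots,b_R)$ and split them into $I-4$ consecutive groups of length $S$. From each group keep the root with the smallest $\tau_{o_r}(b_r)$. Repeat the last chosen root four more times. By the triangle inequality, the travel cost does not increase. By \eqref{eq:sub} and $S\asymp\sqrt\kappa$, the first term of \eqref{eq:sc} for these $I$ roots is at most $C\sum_r\tau_{o_r}(b_r)$. So \eqref{eq:sc} is at most $C\,\sT(b_1,\dots,b_R)$. \qed

\subsection{Proof of Theorem \ref{thm:nc}}

\noindent\textbf{Upper Bound.}
Use an optimal plan of size $2\gamma^2/\nu$ and the step-size $1/K$. Smoothness gives
\[
\E L(x_{t+1})\le\E L(x_t)-\frac1{2K}\E\|\nabla L(x_t)\|^2+\frac{\nu}{4K}.
\]
A uniformly chosen iterate among the first $\lceil4K\Delta/\nu\rceil$ therefore meets the target. By \eqref{eq:sub}, the expected time is at most a constant times \eqref{eq:nc}.

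\medskip
\noindent\textbf{The Hard Instance.}
Let $J$ be a multiple of $R$. Write $x=(w_1,\dots,w_R,z)$ with $w_r\in\R^{J/R}$ and $z\in\R^J$. There is a secret $a_r$ in each block $w_r$. All the keys $u_1,\dots,u_R$ lie in the single block $z$, so the same noise masks every one of them. The blocks $w_r$ record which locks have been opened.

Fix bounded, nonnegative $C^\infty$ functions on $\R$, each with a compactly supported derivative, as follows:
\begin{itemize}
\item $\omega$ is nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$;
\item $h$ is nondecreasing, equal to $0$ on $(-\infty,\frac18]$, with $h'=1$ on $[\frac14,\frac12]$;
\item $\varphi$ is nondecreasing, with $\varphi'=1$ on $[-1,1]$;
\item $\chi$ is nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
\end{itemize}
For constants $A,\Lambda\ge1$ chosen below, define
\begin{gather*}
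t_r=\chi(\|w_r\|/\Lambda)\ip{a_r}{w_r},\qquad s_r=\chi(\|z\|/\Lambda)\ip{u_r}{z},\qquad \vartheta_r=\tfrac\pi2\,\omega(t_r),\\
\beta_r=\prod_{j<r}\sin^2\vartheta_j,\qquad \alpha_r=\beta_r\cos^2\vartheta_r,\qquad Q_r=\varphi(s_r)+\omega(s_r)\varphi(t_r),\\
F(x)=\frac12\|x\|^2-A\sum_{r=1}^Rh(t_r)-\sum_{r=1}^R\alpha_rQ_r .
\end{gather*}
The weights $\alpha_r$ select the first index at which $t_r$ is small. The term $\varphi(s_r)$ draws $z$ toward the corresponding key. Only when $z$ is aligned with that key does the term $\omega(s_r)\varphi(t_r)$ reveal $a_r$.

\begin{lemma}\label{lem:nc}
There are universal $A,\Lambda,C_0$ such that, for all $R,J$ and all secrets:
\begin{enumerate}
\item[(i)] $F$ is $C_0$-smooth, $F(0)-\inf F\le C_0R$, and $\|\nabla(\beta_r\varphi(s_r))\|\le C_0$ for every $r$;
\item[(ii)] $\|\nabla F(x)\|\ge\frac12$ whenever $t_R<\frac14$.
\end{enumerate}
\end{lemma}

\begin{proof}
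\emph{Derivatives of the weights.} Consider the unit vector $\Psi=\bigotimes_{j=1}^R(\cos\vartheta_j,\sin\vartheta_j)$, indexed by $\{0,1\}^R$. Its squared entries form a probability distribution. Under this distribution, $\alpha_r$ is the probability that the first zero is at position $r$, and $\beta_r$ is the probability that there is no earlier zero.

Let $\Psi_j$ and $\Psi_{jk}$ be obtained by rotating the indicated factors through $\pi/2$. The vectors $\Psi$, $\Psi_j$ and $\Psi_{jk}$, $j<k$, are orthonormal. Along any smooth curve,
\[
\dot\Psi=\sum_j\dot\vartheta_j\Psi_j,\qquad
\ddot\Psi=-\sum_j\dot\vartheta_j^2\,\Psi+\sum_j\ddot\vartheta_j\Psi_j+2\sum_{j<k}\dot\vartheta_j\dot\vartheta_k\Psi_{jk}.
\]
So $\|\dot\Psi\|=\|\dot\vartheta\|$ and $\|\ddot\Psi\|\le3\|\dot\vartheta\|^2+\|\ddot\vartheta\|$. Differentiating the squared entries and using Cauchy--Schwarz gives
\begin{equation}\label{eq:weights}
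\sum_r\alpha_r\le1,\qquad
\max\Big\{|\dot\beta_r|,\ \sum_j|\dot\alpha_j|\Big\}\le2\|\dot\vartheta\|,\qquad
\sum_r|\ddot\alpha_r|\le8\|\dot\vartheta\|^2+2\|\ddot\vartheta\| .
\end{equation}

\emph{Choice of constants.} View $\sum_r\alpha_rQ_r$ as a function of the scalars $t_j$ and $s_j$. By \eqref{eq:weights}, its partial derivative in any $t_j$ is bounded in absolute value by a universal $C_1$. Its partial derivatives in the $s_j$ have a universally bounded absolute sum. Set $A=C_1+1$.

The gradients and Hessians of $t_r$ and $s_r$ are bounded uniformly in $\Lambda\ge1$. Hence the gradient of $F-\frac12\|x\|^2$ has norm at most a universal $C_2$ on each block, for every $\Lambda\ge1$. Set $\Lambda=C_2+1$.

(i) Move along a line with unit direction $v$, and let $v_r$ be its component in block $w_r$. Then $|\dot t_r|\le C\|v_r\|$, $|\ddot t_r|\le C\|v_r\|^2$, and $|\dot s_r|,|\ddot s_r|\le C$. It follows that $\|\dot\vartheta\|$, $\|\ddot\vartheta\|$ and the second derivative of $\sum_rh(t_r)$ are universally bounded. So are $Q_r,\dot Q_r,\ddot Q_r$. The product rule and \eqref{eq:weights} now give the two derivative bounds. The bound on the gap holds because $h$ and $Q_r$ are bounded.

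(ii) Suppose that $t_R<\frac14$ and $\|\nabla F(x)\|<\frac12$. By the choice of $\Lambda$, every block has norm less than $\Lambda$. So $t_j=\ip{a_j}{w_j}$ and $s_j=\ip{u_j}{z}$ near $x$.

If some $t_j$ were in $[\frac14,\frac12]$, the derivative of $F$ along $a_j$ would be at most $\frac12-A+C_1=-\frac12$. So no $t_j$ lies in this interval. Let $r$ be the first index with $t_r<\frac14$. Near $x$, $\alpha_r=1$ and all other weights vanish. The derivative of $F$ along $u_r$ is
\[
s_r-\varphi'(s_r)-\omega'(s_r)\varphi(t_r),
\]
which is at most $-\frac12$ if $s_r\le\frac12$. Hence $s_r>\frac12$ and $\omega(s_r)=1$. The derivative along $a_r$ is then $t_r-Ah'(t_r)-\varphi'(t_r)\le-\frac34$, a contradiction.
\end{proof}

\noindent\textbf{The Family Is Locked.}
Take $M=R$, $\sigma=\sigma_r=0$, and every $P_\sigma$ equal to the identity. The dimension is $2J$, so the noise has variance $2\gamma^2/3$. Let $\cO_r=\{a_j,u_j:j<r\}$ and $\eta_0=\eta=1/(20\Lambda)$.

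If $x$ is $r$-locked, then $|s_r|\le\frac1{10}$, and $|t_j|\le\frac1{10}$ for all $j\ge r$. In a neighborhood of $x$, therefore,
\[
F=\Big[\frac12\|x\|^2-A\sum_{j<r}h(t_j)-\sum_{j<r}\alpha_jQ_j\Big]-\beta_r\varphi(s_r).
\]
Let $m_r$ be the gradient of the bracket, and let $d_r=-\nabla(\beta_r\varphi(s_r))$. This proves (d) for $F$, with $\|d_r\|\le C_0$. By Lemma~\ref{lem:nc}(ii), every locked point has $\|\nabla F\|\ge\frac12$.

\medskip
\noindent\textbf{Scaling.}
Put $c_0=1/(16C_0^2)$, $R=\lfloor c_0K\Delta/\nu\rfloor\ge1$ and $\lambda=4C_0\sqrt\nu/K$. Define
\[
L(x)=\frac{K\lambda^2}{C_0}F(x/\lambda),\qquad \ell(x,\theta)=L(x)+\ip\theta x,\qquad \theta=\varsigma Z .
\]
Then $L$ is $K$-smooth and $L(0)-\inf L\le K\lambda^2R\le\Delta$. Gradients are multiplied by $4\sqrt\nu$. So $\delta_r=4C_0\sqrt\nu$, and every locked point has $\|\nabla L\|^2\ge4\nu$.

By Markov's inequality, Lemma~\ref{lem:lock} applies to every algorithm that meets the target. All the $b_r$ equal one integer $b_1\ge c\gamma^2/\nu$, so the lower bound is $\frac14R\,\tau(b_1)$. By \eqref{eq:sub}, this is at least a constant times \eqref{eq:nc}. \qed

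\subsection{Proof of Theorem \ref{thm:dl}}

\noindent\textbf{Deadline-Free Time.}
We evaluate $\tau(\gamma^2/\nu)=\tau(b)$. There is a subtree with $n_h$ nodes and depth at most $h$. Giving each of its nodes $\lceil b/n_h\rceil$ gradients shows that $\tau(b)\le hT_c+\Gamma(n_h,\lceil b/n_h\rceil)$.

Conversely, take an optimal plan whose workloads sum to $b$, and let $h$ be its depth. Its cost is at least $hT_c$, and at most $k=n_h$ of its workloads are positive. Split each workload into groups of size $s=\lceil b/(2k)\rceil\le b/k$, and discard the remainders. Fewer than $b/2$ gradients are discarded, so at least $k/2$ groups remain. Since $\Gamma$ is nondecreasing and subadditive in each argument, the cost is at least
\[
\Gamma(\lceil k/2\rceil,s)\ge\tfrac14\,\Gamma(k,\lceil b/k\rceil).
\]
Theorem~\ref{thm:nc} now gives \eqref{eq:free}. Let $\tau^0$ denote $\tau$ for the same links and $X\equiv1$. The same calculation shows that \eqref{eq:timed} is of order $(K\Delta/\nu)\,\tau^0(b)$.

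\medskip
\noindent\textbf{Timed Upper Bound.}
We use time limits as in \cite{mindflayer}. Take a plan attaining $\tau^0(2b)$ whose workloads sum to $2b$, and abandon each computation that exceeds two time units. A round lasts at most $C\tau^0(b)$. Let $\pi_0=\Prob(X\le2)\ge\frac12$, and let $\hat g$ be the sum of the completed gradients divided by $2b\pi_0$. Then
\[
\E\hat g=\nabla L(x),\qquad \E\|\hat g\|^2\le2\|\nabla L(x)\|^2+\gamma^2/b .
\]
A step of size $1/(2K)$ decreases $L$ in expectation by at least $(\|\nabla L(x)\|^2-\nu/2)/(4K)$. So $\lceil8K\Delta/\nu\rceil$ rounds suffice.

\medskip
\noindent\textbf{Timed Lower Bound.}
We simulate a timed algorithm by a deadline-free one, in the manner of \cite{chandy}. The simulator draws virtual computation delays from its seed. In phase $k=0,1,\dots$, each node simulates the virtual interval $[kT_c,(k+1)T_c)$. It calls the real oracle only when a virtual computation finishes. At the end of the phase, it sends each neighbor one bundle of time-stamped messages, possibly empty, and receives one bundle from each neighbor. Every message that arrives during a phase was sent in the previous phase. So the simulation is exact, and its output has the same law.

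Run the simulator on the network with $X\equiv1$. Virtual completions at a node are at least one time unit apart, so a phase contains at most $2T_c$ of them. Every node therefore starts phase $k$ by real time $3kT_c$. An output at virtual time $t$ follows at most $t$ completions at its node, so it occurs by real time $4t$. Theorem~\ref{thm:nc}, applied to the simulator, gives the lower bound $c(K\Delta/\nu)\,\tau^0(b)$.

\medskip
\noindent\textbf{The Two Delay Laws.}
For the shifted exponential law, the exponential moment of order $1/2$ gives $\Gamma(k,s)\le3s+2\log k$. Also $\Gamma(k,s)\ge\max\{s,\log k\}$. Since $v(h)\le(1+d_{\max})^h$, claim (i) follows.

For the Pareto law, let constants depend on $\alpha$, and put $u=(ks)^{1/\alpha}$. We show that $\Gamma(k,s)$ is of order $s+u$. It is at least $s$, and at least the expected maximum of $ks$ delays, which is of order $u$.

For the upper bound, replace $X$ by $\bar X=\min\{X,u\}$. This changes $\Gamma$ by at most $ks\,\E(X-u)_+=u/(\alpha-1)$. Put $\alpha'=\min\{\alpha,\frac32\}$ and $q=2\alpha/(\alpha'-1)$. Then $\E\bar X^2\le Cu^{2-\alpha'}$ and $\E\bar X^q\le Cu^{q-\alpha}$. By Rosenthal's inequality, a sum $\Sigma$ of $s$ copies of $\bar X$ satisfies
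\[
\E|\Sigma-\E\Sigma|^q\le C\big((su^{2-\alpha'})^{q/2}+su^{q-\alpha}\big).
\]
Since $k\le u^\alpha$, the expected maximum of $k$ such sums is at most
\[
s\,\E X+\big(k\,\E|\Sigma-\E\Sigma|^q\big)^{1/q}\le C\big(s+\sqrt{su}+u\big).
\]
Finally, $b\le n_h\lceil b/n_h\rceil\le2b$ for every $h$, which gives claim (ii). \qed

\end{document}
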